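# Exact rates for Bregman proximal methods: curved domains and tame regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the last iterate of mirror descent, mirror-prox and optimistic mirror descent near a second-order sufficient solution of a possibly non-monotone variational inequality. Azizian, Iutzeler, Malick and Mertikopoulos bounded its Bregman divergence by $O(t^{1-1/\beta})$, where $\beta$ is the Legendre exponent of the regularizer. We strengthen this theorem for all steep regularizers definable in an o-minimal structure, with no further assumption on the vector field. The divergence has exactly the order of an explicit function of the regularizer and the field at the solution, whenever that function decays polynomially slower than $1/t$. Consequently, the exponent need only be measured along one ray, which yields rates on balls and spectrahedra, where the Legendre exponent is degenerate. We also improve the distance bound by a factor $\sqrt t$, to $O(t^{-1/(2\beta)})$. For the von Neumann entropy, both divergence and distance are $O(1/t)$ at solutions of any rank. A counterexample shows that definability cannot be dropped.

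## 1. Introduction

Mirror descent [12], mirror-prox [11] and optimistic mirror descent [14] adapt a first-order method to its feasible region through the choice of a regularizer $h$. The non-Euclidean choices used in practice are typically *steep*: their gradient blows up at the boundary. This keeps the iterates feasible, but it also slows them down near a boundary solution $x^*$.

Azizian, Iutzeler, Malick and Mertikopoulos [2, Theorem 1] quantified the slowdown. Suppose that the Bregman divergence of $h$ satisfies
$$D(x^*,x)=O\big(\|x-x^*\|^{2(1-\beta)}\big)\quad\text{for all }x\text{ near }x^*.\tag{Leg}$$
For Lipschitz fields and second-order sufficient solutions, they proved that $D(x^*,x_t)=O(t^{1-1/\beta})$ if $0<\beta<1$. The infimum of the admissible $\beta$ is called the *Legendre exponent*.

This result leaves three gaps. First, (Leg) fails for every $\beta$ on the standard curved domains, so the theorem does not cover matrix multiplicative weights [17] at a singular density matrix. Second, it is only an upper bound, and it ignores the value of the field at $x^*$. Third, the distance estimate it implies in general is worse by a factor $\sqrt t$ than what is observed in one dimension, a loss that its authors point out.

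**Our contributions.** We consider the problem
$$\text{find }x^*\in\mathcal X\text{ such that }\langle g(x^*),x-x^*\rangle\ge0\text{ for all }x\in\mathcal X,\tag{VI}$$
under the assumptions of [2] on $g$ and on the method. We require $h$ to be steep and *tame*, that is, definable in an o-minimal structure. The Shannon, Tsallis and Hellinger regularizers and their matrix versions all qualify. The field need not be tame, differentiable or a gradient.

Theorem 1 identifies a scalar function $\Lambda$, built from $h$ and $g(x^*)$, that determines the rate. If $\Lambda$ decays polynomially slower than $1/t$, then every orbit started near $x^*$ satisfies
$$D(x^*,x_t)=\Theta(\Lambda(t))\qquad\text{and}\qquad\|x_t-x^*\|^2=O(\Lambda(t)/t).$$
In particular, it suffices to check (Leg) along a single ray (Corollary 1). Theorem 2 treats the borderline case of entropy-like regularizers and gives the optimal rate $O(1/t)$ for the von Neumann entropy on any strictly feasible spectrahedron. Proposition 3 shows that the restrictions in these statements are needed.

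The closest earlier work is [2], together with its stochastic predecessor [1]. To our knowledge, it gives the best available bound at this level of generality. Pauwels [13] showed that, for continuous steep regularizers on a compact domain, norm convergence implies Bregman convergence at every point exactly when the domain is a polytope. He noted that other domains would need different arguments. Among other related results:

- Chen, Fan and So [4] use tame geometry to prove iterate convergence, for separable kernels and tame objectives.
- De Marchi, Malitsky and Taylor [7] bound objective values for logarithmic barriers, which are infinite on the boundary and so lie outside our setting.
- Garber and Kaplan [9] obtain $O(1/t)$ objective values for a low-rank version of matrix multiplicative weights under strict complementarity.
- Su, Vlatakis-Gkaragkounis and Xiong [16] exhibit a bilinear quantum game in which the optimistic version converges at rate $\Theta(1/t)$.

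## 2. Problem setup and preliminaries

Let $\mathcal X$ be a closed convex subset of a finite-dimensional real space $\mathcal V$, with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. We also fix a Euclidean norm $|\cdot|\le\|\cdot\|$ and use it to identify $\mathcal V^*$ with $\mathcal V$. Constants denoted by $C$, or hidden in $O$ and $\Theta$, may depend on the problem, the method and the initial point, but never on $t$.

### 2.1. Blanket assumptions

Fix a solution $x^*$ of (VI) and a radius $r_0>0$, and let $\mathcal B=\{x\in\mathcal X:\|x-x^*\|\le r_0\}$.

**Assumption 1** (Field). There are $L,\mu>0$ such that $\|g(x)-g(x')\|_*\le L\|x-x'\|$ on $\mathcal X$ and
$$\langle g(x)-g(x^*),x-x^*\rangle\ge\mu\|x-x^*\|^2\quad\text{for all }x\in\mathcal B.$$

### 2.2. Bregman proximal methods

A *steep regularizer* is a lower semicontinuous, strictly convex function $h$ with domain $\mathcal X$ that is $C^1$ on $\operatorname{ri}\mathcal X$ and has no subgradient elsewhere. The last property holds if $|\nabla h|\to\infty$ at the relative boundary [15, Theorem 26.1]. Gradients are taken along the affine hull of $\mathcal X$. For $x\in\operatorname{ri}\mathcal X$, set
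$$D(p,x)=h(p)-h(x)-\langle\nabla h(x),p-x\rangle,\qquad P_x(y)=\arg\min_{p\in\mathcal X}\{D(p,x)-\langle y,p\rangle\}.$$

Following [2], we consider the recursion
$$x_{t+1/2}=P_{x_t}(-\gamma g_t),\qquad x_{t+1}=P_{x_t}(-\gamma g(x_{t+1/2})),\tag{BPM}$$
where $x_{1/2}=x_1$ and $g_t=a\,g(x_t)+b\,g(x_{t-1/2})$, with $a,b\ge0$ and $c:=1-a-b\ge0$. The choices $(a,b)=(0,0)$, $(1,0)$ and $(0,1)$ give mirror descent, mirror-prox and optimistic mirror descent.

**Assumption 2** (Method). The function $h$ is a steep regularizer with $D(p,x)\ge\frac12\|p-x\|^2$ for $p\in\mathcal B$ and $x\in\mathcal B\cap\operatorname{ri}\mathcal X$. Moreover,
$$\gamma\le\frac1{3L},\qquad\gamma c^2\le\frac{\mu}{8L^2},\qquad x_1\in\mathcal B\cap\operatorname{ri}\mathcal X,\qquad D(x^*,x_1)<\frac{r_0^2}{72}.$$

These step-sizes include those of [2, Theorem 1]. If the inequalities required on $\mathcal B$ hold on all of $\mathcal X$, then $r_0$ is arbitrary and any $x_1\in\operatorname{ri}\mathcal X$ is allowed.

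### 2.3. Tameness

We call $h$ *tame* if it is definable in an o-minimal expansion of $(\mathbb R,+,\cdot,\exp)$. By Wilkie's theorem [18], this covers all functions built from semialgebraic maps (such as eigenvalues), exponentials, logarithms and real powers. We use the following standard facts [8, Chapters 1, 3, 6, 7].

- **(T1)** Objects defined from definable ones by first-order formulas are definable. This includes gradients, suprema, conjugates and subdifferentials. A definable subset of $\mathbb R$ is a finite union of points and intervals.
- **(T2)** The domain of a definable function of one variable splits into finitely many points and open intervals, on each of which the function is $C^1$ and monotone. In a definable family, the number of pieces is uniformly bounded.
- **(T3)** A definable family of nonempty sets has a definable selection.
- **(T4)** Each member of a definable family of subsets of $\mathbb R\times[0,M]$ splits into a uniformly bounded number of cells. A cell lies in a vertical line, or is the graph of a function over an open interval, or is the open band between two such graphs. These functions belong to finitely many definable families, and by (T2) they may be taken monotone.

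## 3. Motivating examples

**Example 1** (Hellinger regularizer). Let $\mathcal X$ be the unit ball of $\mathbb R^n$, $n\ge2$, and let $h(x)=-\sqrt{1-|x|^2}$. As noted in [2, 13], for $|x^*|=1$ we have
$$D(x^*,x)=\frac{1-\langle x^*,x\rangle}{\sqrt{1-|x|^2}}.$$
This blows up at every other point of the sphere, so (Leg) fails for all $\beta$. Along the radius, however, $D(x^*,(1-s)x^*)=\Theta(s^{1/2})$.

**Example 2** (Matrix entropies). Let $\mathcal X=\{X\succeq0:\operatorname{tr}X=1\}$ be the spectraplex of $n\times n$ matrices. Let $h$ be the von Neumann entropy $\operatorname{tr}X\log X$ or the Tsallis entropy $-\operatorname{tr}X^q/(q(1-q))$, with $0<q<1$.

Suppose that $X^*$ is singular. Then $D(X^*,X)\to\infty$ as $X$ approaches any matrix whose kernel is not contained in $\ker X^*$. Small rotations of $X^*$ provide such matrices, so (Leg) fails again. On the segment from $X^*$ to $I/n$, however, all matrices commute. At distance $s$ from $X^*$, the divergence is $\Theta(s)$ for the von Neumann entropy and $\Theta(s^q)$ for the Tsallis entropy.

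In both examples the divergence is well behaved along a ray and unbounded in every neighborhood of $x^*$. The iterates need not follow a ray, so the question is whether the radial behavior still controls them.

## 4. The regularization profile and convergence rate analysis

### 4.1. The regularization profile

We measure the error of a point $x\in\mathcal X$ by
$$\operatorname{Err}(x)=\langle g(x^*),x-x^*\rangle+|x-x^*|^2.$$
Both terms are nonnegative. If $g=\nabla f$, Assumption 1 makes $\operatorname{Err}(x)$ comparable to $f(x)-f(x^*)$ on $\mathcal B$.

**Definition 1.** The *regularization profile* at $x^*$ is
$$\Lambda(t)=\sup_{x\in\mathcal X}\{h(x^*)-h(x)-t\operatorname{Err}(x)\},\qquad t>0.$$

The profile is finite, nonnegative and nonincreasing. Regularized optimal values of this kind are a known tool for bounding objective values in convex minimization; see, e.g., Chizat [5].

**Definition 2.** The regularizer has *radial exponent at most $\beta$* at $x^*$ if, for some $\bar x\in\operatorname{ri}\mathcal X$,
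$$D\big(x^*,x^*+s(\bar x-x^*)\big)=O\big(s^{2(1-\beta)}\big)\quad\text{as }s\downarrow0.\tag{Rad}$$

Clearly (Leg) implies (Rad). At a boundary point, steepness forces $\beta\ge1/2$ (Lemma A.1).

### 4.2. Convergence rate analysis

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $h$ is tame.*

*(a) If $t^\rho\Lambda(t)$ is unbounded on $[1,\infty)$ for some $\rho<1$, then*
$$D(x^*,x_t)=\Theta(\Lambda(t))\qquad\text{and}\qquad\operatorname{Err}(x_t)=O(\Lambda(t)/t).$$

*(b) Otherwise, $D(x^*,x_t)=O(t^{-\rho})$ and $\operatorname{Err}(x_t)=O(t^{-1-\rho})$ for every $\rho<1$.*

**Corollary 1.** *In the setting of Theorem 1, let $1/2<\beta<1$. If (Rad) holds, then*
$$D(x^*,x_t)=O(t^{1-1/\beta})\qquad\text{and}\qquad\|x_t-x^*\|=O(t^{-1/(2\beta)}).$$
*Conversely, if $g(x^*)=0$ and the first bound holds for one orbit, then (Rad) holds.*

The table compares the resulting upper bounds at boundary solutions. The entries with $\beta=1/2$ come from Section 5.

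| Setting | Divergence in [2] | Distance in [2] | Divergence here | Distance here |
|---|---|---|---|---|
| (Leg) with $\frac12\le\beta<1$ | $t^{1-1/\beta}$ | $t^{1/2-1/(2\beta)}$ | $t^{1-1/\beta}$ | $t^{-1/(2\beta)}$ |
| Hellinger, ball | none | none | $t^{-1/3}$ | $t^{-2/3}$ |
| Tsallis, spectraplex | none | none | $t^{-q/(2-q)}$ | $t^{-1/(2-q)}$ |
| von Neumann, spectraplex | none | none | $t^{-1}$ | $t^{-1}$ |

*Remark 1.* The exponents in the last two columns cannot be improved, as the one-dimensional examples of [2, Section 3] show.

*Remark 2.* Unlike the Legendre exponent, the profile accounts for $g(x^*)$. Consider the Tsallis entropy at a singular solution. If strict complementarity fails, Theorem 1 gives $D(X^*,X_t)=\Theta(t^{-q/(2-q)})$. If it holds and $q<1/2$, the theorem gives $\Theta(t^{-q/(1-q)})$. The profiles are computed in Appendix B.1.

### 4.3. Proof of Theorem 1

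We translate so that $x^*=0$ and $h(0)=0$, and replace $\mathcal V$ by the span of $\mathcal X$. This preserves the iterates and the assumptions, and $\mathcal X$ now has nonempty interior. Write
$$\nu=g(0),\qquad\pi(x)=\langle\nu,x\rangle\ge0,\qquad G=g-\nu.$$
The conjugate $F=h^*$ satisfies $F(\nabla h(x))=D(0,x)$ and $x\in\partial F(\nabla h(x))$.

Along the orbit, put $w_t=x_{t+1/2}$, $y_t=\nabla h(x_t)$, $D_t=D(0,x_t)$, and
$$u_t=\|x_{t+1}-w_t\|,\qquad v_t=\|w_t-x_t\|,\qquad\delta_t=\|w_t\|+v_t+u_t+u_{t-1},$$
where $u_0=0$. Let $\ell_t=1+\sum_{s\le t}\delta_s$. Let $\xi_t$ be whichever of $w_t$ and $x_{t+1}$ has the smaller value of $\pi$, so that $|\xi_t|\le\delta_t$. Finally, define the energy and its dissipation by
$$E_t=D_t+\kappa u_{t-1}^2,\qquad d_t=E_t-E_{t+1},\qquad\kappa=\tfrac{17}{96}.$$

Our first lemma adapts the energy argument of [2]. It retains the term $\pi$, which is discarded there.

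**Lemma 1.** *The iterates are well defined and lie in $\mathcal B\cap\operatorname{int}\mathcal X$. There are $m,C>0$ such that, for all $t\ge1$,*
$$d_t\ge\gamma\pi(\xi_t)+m\delta_t^2,\tag{1}$$
$$E_{t+1}\le D(0,\xi_t)+\delta_t^2,\tag{2}$$
$$\gamma\pi(x_{t+1})\le d_t+\delta_t^2,\tag{3}$$
$$|\nabla h(x)+\gamma t\nu|\le C\ell_t\quad\text{for }x\in\{w_t,x_{t+1}\}.\tag{4}$$
*In particular, $\sum_t\delta_t^2<\infty$ and $\ell_t=O(\sqrt t)$.*

*Proof.* We first examine one prox-step. Let $x\in\mathcal B\cap\operatorname{int}\mathcal X$ satisfy $D(0,x)<r_0^2/72$, so that $\|x\|<r_0/6$. Let $s\ge0$ and $\|e\|_*\le r_0/3$. At points $p\in\mathcal X$ with $\|p\|=r_0$,
$$\langle s\nu+e,p\rangle+D(p,x)\ge-\frac{r_0^2}3+\frac{25r_0^2}{72}>D(0,x).$$
Hence the minimizer $x^+$ of the left-hand side over $\mathcal B$ has norm less than $r_0$. By convexity it is the global minimizer $P_x(-s\nu-e)$. By steepness, $x^+$ is interior and $\nabla h(x^+)=\nabla h(x)-s\nu-e$.

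Suppose inductively that $x_t,w_{t-1}\in\mathcal B\cap\operatorname{int}\mathcal X$ and $E_t\le E_1=D_1$. Since $\gamma\|G\|_*\le r_0/3$ on $\mathcal B$, the previous paragraph places $w_t$, and then $x_{t+1}$, in $\mathcal B\cap\operatorname{int}\mathcal X$. Put
$$e_t=g(w_t)-g_t-c\nu=G(w_t)-aG(x_t)-bG(w_{t-1}),$$
so that $\|e_t\|_*\le L(c\|w_t\|+v_t+u_{t-1})\le L\delta_t$. The three-point identity gives
$$D_{t+1}=D_t-\gamma\langle g(w_t),x_{t+1}\rangle-D(x_{t+1},x_t).\tag{5}$$
Applying it again to $D(x_{t+1},x_t)$, with intermediate point $w_t$, we get
$$\begin{aligned}D_{t+1}={}&D_t-\gamma\big[(1-c)\pi(w_t)+c\,\pi(x_{t+1})\big]-\gamma\langle G(w_t),w_t\rangle\\&-\gamma\langle e_t,x_{t+1}-w_t\rangle-D(x_{t+1},w_t)-D(w_t,x_t).\end{aligned}$$
By Young's inequality and the step-size conditions,
$$\gamma\|e_t\|_*u_t\le\Big(\frac{\gamma\mu}2\|w_t\|^2+\frac{u_t^2}{16}\Big)+\Big(\frac{v_t^2}3+\frac{u_t^2}{12}\Big)+\frac{u_{t-1}^2+u_t^2}6.$$
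Therefore
$$D_{t+1}\le D_t-\gamma\pi(\xi_t)-\tfrac{\gamma\mu}2\|w_t\|^2-\tfrac16v_t^2-\tfrac3{16}u_t^2+\tfrac16u_{t-1}^2.$$
Since $\frac16<\kappa<\frac3{16}$, this proves (1) and closes the induction.

Next, (5) gives $\gamma\pi(x_{t+1})\le d_t+\kappa u_t^2+\gamma L\delta_t^2$, which implies (3). The identities
$$y_{t+1}+\gamma t\nu=y_1-\gamma\sum_{s\le t}G(w_s),\qquad\nabla h(w_t)=y_{t+1}+\gamma(c\nu+e_t)$$
give (4). The second identity and the inclusion $x_{t+1}\in\partial F(y_{t+1})$ also give
$$D(0,w_t)\ge D_{t+1}+\gamma\langle c\nu+e_t,x_{t+1}\rangle\ge D_{t+1}-\gamma L\delta_t^2.$$
Thus (2) holds for either value of $\xi_t$. ∎

The next inequality replaces (Leg). Its proof is a curve-selection argument, in the tradition of Kurdyka's gradient inequality [10]. What matters is that $\pi$ has coefficient exactly $\tau$ and that $\eta$ is arbitrarily small.

**Proposition 1.** *Let $h$ be tame and $\eta>0$. For all $x\in\operatorname{int}\mathcal X$ with $r=|x|>0$ small enough, and all $\tau\ge0$,*
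$$D(0,x)\le\psi(x)+\tau\pi(x)+\eta\tau r^2+\frac{\eta\,r}{\log(1/r)}\,|\nabla h(x)+\tau\nu|,\tag{6}$$
*where $\psi(x)=[-h(x)]_++r$. If $h(x)\ge-K|x|\log(1/|x|)$ near $0$, the same holds with $\psi(x)=(K+1)r$.*

*Proof.* Suppose not. By (T1)–(T3), there is a definable $C^1$ curve $(x(r),\tau(r))$ with $|x(r)|=r$ that violates (6) for all small $r>0$.

Every bounded definable function $k$ satisfies
$$r\log(1/r)\,k'(r)\to0\quad\text{as }r\downarrow0.\tag{7}$$
Indeed, the limit exists in $[-\infty,\infty]$ by (T2). A nonzero limit would make $k$ unbounded, because $1/(r\log(1/r))$ is not integrable at $0$.

Applying (7) to the coordinates of $x(r)/r$ gives
$$|rx'-x|=o\big(r/\log(1/r)\big).$$
Now let $k(r)=\pi(x(r))/r^2\ge0$. Either $k$ is bounded and (7) applies, or $k\to+\infty$ and $k'\le0$ near $0$. In both cases, for small $r$,
$$\langle\nu,rx'-x\rangle=\pi(x)+r^3k'(r)\le\pi(x)+\eta r^2.$$
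With $\phi(r)=h(x(r))$, the chain rule gives
$$D(0,x)=r\phi'-\phi+\tau\langle\nu,rx'-x\rangle-\langle\nabla h(x)+\tau\nu,\,rx'-x\rangle.$$
The violation of (6) therefore implies that, for all small $r$,
$$r^2(\phi/r)'=r\phi'-\phi>\psi(x(r)).$$

Consider the first choice of $\psi$. By (T1), either $\phi\ge0$ or $\phi<0$ near $0$. If $\phi\ge0$, then $(\phi/r)'>1/r$ forces $\phi/r\to-\infty$, which is absurd. If $\phi<0$, then $\phi'>0$, so $\phi(0^+)<0=h(0)$. This contradicts lower semicontinuity.

For the second choice of $\psi$, integration gives $\phi(r)/r\le C-(K+1)\log(1/r)$. This contradicts the lower bound on $h$. ∎

Inequality (1) controls the distance to $x^*$ only on average. To reach the last iterate, we show that the dissipation is monotone up to a constant. The orbit is not definable, so we compare it with a definable curve, as D'Acunto and Kurdyka [6] did to bound the length of gradient trajectories.

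**Proposition 2.** *If $h$ is tame, there is a constant $C$ such that $d_t\le Cd_s$ for all $1\le s\le t$.*

*Proof.* On $\mathcal V\times\mathbb R$, consider the definable convex function $\Phi(y,u)=F(y)+\kappa u^2$. Set
$$Y_t=(y_t,u_{t-1}),\qquad X_t=(x_t,2\kappa u_{t-1}),\qquad\hat\nu=(\nu,0).$$
Then $\Phi(Y_t)=E_t$ and $X_t\in\partial\Phi(Y_t)$. By (1) and (3), there is $K\ge\max\{1,\gamma\}$ such that
$$|Y_t-Y_{t+1}-\gamma\hat\nu|\le K\sqrt{d_t},\qquad|X_{t+1}|\le K\sqrt{d_t},\qquad0\le\langle\hat\nu,X_{t+1}\rangle\le Kd_t.\tag{8}$$

**Step 1: One iteration.** By convexity and (8),
$$d_{t+1}\le\langle X_{t+1},Y_{t+1}-Y_{t+2}\rangle\le\gamma Kd_t+K^2\sqrt{d_td_{t+1}}.$$
Hence $d_{t+1}\le K_1d_t$, with $K_1=2\gamma K+K^4$.

**Step 2: A definable family of planar sets.** For $Y\in\operatorname{dom}\Phi$, let $\Sigma_Y$ be the set of pairs $(\lambda,f)\in(0,\infty)\times(0,E_1]$ that have a *witness*. A witness is a pair $(W,\sigma)$, with $|W|\le K$ and $0\le\sigma\le K$, such that the point
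$$Z=Y+f\lambda^{-1/2}W+f\lambda^{-1}\sigma\hat\nu$$
satisfies $\Phi(Z)=\Phi(Y)+f$ and has a subgradient $X\in\partial\Phi(Z)$ with
$$|X|\le K\sqrt\lambda,\qquad0\le\langle\hat\nu,X\rangle\le K\lambda.$$
By (T3), we can select a witness definably in $(Y,\lambda,f)$.

Suppose that $\Sigma_Y$ contains the graph of a definable nonincreasing function $f$ on $[\lambda_1,\lambda_2]$. Regard $W$, $\sigma$ and $Z$ as functions of $\lambda$. Outside finitely many points,
$$Z'=\Big(\frac{f'}f-\frac1{2\lambda}\Big)(Z-Y)-\frac{f\sigma}{2\lambda^2}\hat\nu+\frac f{\sqrt\lambda}W'+\frac f\lambda\sigma'\hat\nu.$$
At such a point $f'=\langle X,Z'\rangle$, because $\Phi(Z(\cdot))-\langle X,Z(\cdot)\rangle$ is minimal there. Convexity gives $\langle X,Z-Y\rangle\ge f$, and the coefficient of $Z-Y$ above is negative. Consequently
$$f'\le f'-\frac f{2\lambda}+Kf\,(|W'|+|\sigma'|).$$
Dividing by $f$ and integrating, we obtain
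$$\log(\lambda_2/\lambda_1)\le2K\int_{\lambda_1}^{\lambda_2}(|W'|+|\sigma'|)\,d\lambda.\tag{9}$$

**Step 3: Chains are short.** Call a sequence of points of $\Sigma_Y$ a *chain* if, from each point to the next, $\lambda$ is at least halved and $f$ does not decrease. We claim that chains have at most $N_0$ points, with $N_0$ independent of $Y$.

Decompose $\Sigma_Y$ as in (T4). Suppose that one cell contains two points $(\lambda_1,f_1)$ and $(\lambda_2,f_2)$ with $\lambda_1<\lambda_2$ and $f_1\ge f_2$. Then it contains the graph of a nonincreasing function $f$ on $[\lambda_1,\lambda_2]$. This is clear if the cell is a monotone graph. If it is a band between monotone functions $f_-<f_+$, we take:

- $f\equiv f_2$ if $f_-$ is nondecreasing;
- $f\equiv f_1$ if $f_-$ is nonincreasing and $f_+$ is nondecreasing;
- $f=(f_-+f_+)/2$ if both are nonincreasing.

All these functions come from finitely many definable families, and hence so do the corresponding functions $W$ and $\sigma$. The latter are bounded by $K$, so (T2) bounds the integral in (9) uniformly. Thus $\lambda_2/\lambda_1$ is uniformly bounded, and each cell contains boundedly many points of a chain. The number of cells is also bounded, which proves the claim.

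**Step 4: Conclusion.** Fix $t$ with $d_t>0$. By Step 1, $d_s>0$ for all $s\le t$. Put $s_0=t$, and let $s_k$ be the largest $s<s_{k-1}$ with $d_s\le d_{s_{k-1}}/2$, as long as one exists.

For $k\ge1$, set $\lambda=d_{s_k}$ and $f=E_{s_k+1}-E_{t+1}$. By construction, $d_j\ge\lambda$ for $s_k<j\le t$. Hence
$$t-s_k\le\frac f\lambda,\qquad\sum_{s_k<j\le t}\sqrt{d_j}\le\frac f{\sqrt\lambda}.$$
By (8), the point $Z=Y_{s_k+1}$ then shows that $(\lambda,f)\in\Sigma_{Y_{t+1}}$. These pairs form a chain, so the construction stops at some $k=N\le N_0$.

Step 1 gives $d_{s_k}\ge d_{s_k+1}/K_1\ge d_{s_{k-1}}/(2K_1)$. Since the construction stops at $N$, every $s\le t$ satisfies
$$d_s\ge\tfrac12d_{s_N}\ge\tfrac12(2K_1)^{-N_0}d_t.\qquad∎$$

*Proof of Theorem 1.* In case (a), put $R=\Lambda$; by (T2), $t^\rho R(t)$ is eventually positive and nondecreasing. In case (b), fix $\rho\in(0,1)$ and put $R(t)=t^{-\rho}$. In both cases $\Lambda=O(R)$ and $1/t=O(R(t))$. Moreover, $R(\eta t)=O(R(t))$ for each fixed $\eta\in(0,1)$.

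**Step 1: Upper bound.** For $0<\theta\le1$ we have $(t+1)^\theta-t^\theta\le\theta t^{\theta-1}$. Thus (1) and (2) give
$$(t+1)^\theta E_{t+1}-t^\theta E_t\le t^{\theta-1}\big[\theta D(0,\xi_t)-\gamma t\,\pi(\xi_t)-(mt-1)\delta_t^2\big].\tag{10}$$
Fix $\theta\in(\rho,1)$ and let $\eta\in(0,1)$. By the definition of $\Lambda$,
$$[-h(\xi_t)]_+\le\Lambda(\eta t)+\eta t\,(\pi(\xi_t)+\delta_t^2).$$
Since $\xi_t\to0$, we may apply (6) with $\tau=\gamma t$ for large $t$; the case $\xi_t=0$ is trivial. Using (4) and Young's inequality, we get
$$D(0,\xi_t)\le\Lambda(\eta t)+\frac1{\eta t}+(\gamma+\eta)\,t\,\pi(\xi_t)+C_0\eta\Big(t\delta_t^2+\frac{\ell_t^2}t\Big),$$
with $C_0$ independent of $\eta$. Take $\eta$ so small that $\theta(\gamma+\eta)\le\gamma$ and $C_0\eta\le m/4$. Then, for large $t$,
$$(t+1)^\theta E_{t+1}-t^\theta E_t\le-\frac m2t^\theta\delta_t^2+C_0\eta\,t^{\theta-2}\ell_t^2+C_\eta t^{\theta-1}R(t).$$

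We sum this up to $T$. By Hardy's inequality (Lemma A.2), the middle terms contribute at most $\frac m4\big(1+\sum_{t\le T}t^\theta\delta_t^2\big)$, provided $\eta$ was chosen small enough. The last terms contribute $O(T^\theta R(T))$, because $t^\rho R(t)$ is eventually nondecreasing and $\theta>\rho$. The finitely many initial terms contribute a constant. Hence
$$T^\theta E_{T+1}+\frac m4\sum_{t\le T}t^\theta\delta_t^2=O\big(T^\theta R(T)\big).\tag{11}$$
In particular, $D_t\le E_t=O(R(t))$.

**Step 2: Lower bound in case (a).** The Cauchy–Schwarz inequality and (11) give $\ell_t^2=O(t\Lambda(t))$. For any $A\ge\max\{1,\gamma\}$, inequality (4) and Young's inequality give
$$D_{t+1}=F(y_{t+1})\ge\sup_{x\in\mathcal X}\{-h(x)-\gamma t\,\pi(x)-C\ell_t|x|\}\ge\Lambda(At)-\frac{C^2\ell_t^2}{4At}.$$
For large $t$, the right-hand side is at least $(A^{-\rho}-C'/A)\Lambda(t)$, with $C'$ independent of $A$. Since $\rho<1$, this factor is positive for large $A$.

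**Step 3: The last-iterate error.** By (1), (3) and Proposition 2,
$$\operatorname{Err}(x_{t+1})\le Cd_t\le\frac{C'}t\sum_{t/2\le s\le t}d_s\le\frac{C'}tE_{\lceil t/2\rceil}=O\big(R(t)/t\big).\qquad∎$$

*Proof of Corollary 1.* Let $\alpha=2(1-\beta)$ and $p=\alpha/(2-\alpha)=1/\beta-1<1$. Lemma A.1 gives $h(x)\ge-C|x|^\alpha$ near $0$. By convexity along rays, $h(x)\ge-C(|x|^\alpha+|x|)$ on all of $\mathcal X$. Thus $\Lambda(t)=O(t^{-p})$, and either case of Theorem 1 gives the stated rates.

Conversely, suppose that $\nu=0$ and $D_t=O(t^{-p})$. In either case of Theorem 1, $\Lambda(t)=O(t^{-p})$. Hence $-h(x)\le Ct^{-p}+t|x|^2$ for all $t\ge1$, and the choice $t=|x|^{\alpha-2}$ gives $-h(x)\le C|x|^\alpha$ near $0$. By convexity,
$$D(0,s\bar x)\le h(2s\bar x)-2h(s\bar x)\le2s\,h(\bar x)+Cs^\alpha=O(s^\alpha).\qquad∎$$

## 5. Finer results for entropy-like regularizers

### 5.1. Limiting examples

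Theorem 1 assumes tameness and does not go beyond the rate $1/t$. The following examples, constructed in Appendix B.2, explain both restrictions.

**Proposition 3.** *Each of the following occurs for mirror descent in $\mathbb R^3$, with a strongly monotone field, under Assumptions 1 and 2, and with (Rad) holding for $\beta=1/2$.*

1. *For any $p\in(0,1]$: $\Lambda(t)=O(e^{-t})$, but $D(x^*,x_t)=\Theta(t^{-p})$.*
2. *For any $p>1$: the same holds with a tame $h$.*
3. *The regularizer is tame and $D(x^*,x_t)=\Theta(t^{-1}\log t)$.*

By item 1, Theorem 1 and Corollary 1 are false without tameness. By item 2, no decay assumption on $\Lambda$ of polynomial order yields an exponent above $1$. By item 3, Corollary 1 does not extend unchanged to $\beta=1/2$. We now show that one logarithm is the worst possible loss, and that it does not occur for the von Neumann entropy.

### 5.2. Convergence rate analysis

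**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that $h$ is tame, and that (Rad) holds with $\beta=1/2$. Then*
$$D(x^*,x_t)=O\Big(\frac{\log t}t\Big),\qquad\operatorname{Err}(x_t)=O\Big(\frac{\log t}{t^2}\Big).$$
*Both logarithms can be removed if, for all $x\in\operatorname{ri}\mathcal X$ near $x^*$,*
$$D(x^*,x)\le C\big(|x-x^*|+|\nabla h(x)|\,|x-x^*|^2\big).\tag{12}$$

Condition (12) is weaker than (Leg) with $\beta=1/2$, and it can hold on curved domains.

**Corollary 2.** *Let $\mathcal X$ be the intersection of the real or complex positive semidefinite cone with an affine subspace containing a positive definite matrix. Let $h$ be a positive multiple of $\operatorname{tr}X\log X$. Under Assumptions 1 and 2,*
$$D(X^*,X_t)=O(1/t)\qquad\text{and}\qquad\|X_t-X^*\|=O(1/t).$$
*If $g=\nabla f$, then also $f(X_t)-f(X^*)=O(1/t^2)$.*

No assumption on rank, commutativity or strict complementarity is needed. These rates are already attained for $1\times1$ matrices [2, Example 2].

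### 5.3. Proof of Theorem 2

We keep the notation of Section 4.3.

**Step 1: The logarithmic bound.** By Lemma A.1, the second form of Proposition 1 applies. We use it at $\xi_t$ with $\tau=\gamma t$. If $\delta_t\le t^{-1/4}$, then $\log(1/|\xi_t|)\ge\frac14\log t$. Otherwise $\delta_t\ell_t\le t\delta_t^2$ for large $t$, since $\ell_t=O(\sqrt t)$. Choosing $\eta$ small enough and using (4), we obtain for large $t$
$$D(0,\xi_t)\le C\delta_t+\gamma t\,\pi(\xi_t)+\frac m8\Big(t\delta_t^2+\frac{\delta_t\ell_t}{\log(et)}\Big).\tag{13}$$
Inequality (10) with $\theta=1$ and Young's inequality then give, for large $t$,
$$(t+1)E_{t+1}-tE_t\le-\frac m2t\delta_t^2+\frac Ct+\frac m8\,\frac{\delta_t\ell_t}{\log(et)}.$$

Let $S_t=1+\sum_{s\le t}s\delta_s^2$ and $A_T=\max_{t\le T}S_t/\log(et)$. For $t\le T$, the Cauchy–Schwarz inequality gives $\ell_t\le\sqrt{2A_T}\log(et)$. Hence
$$\sum_{s\le t}\frac{\delta_s\ell_s}{\log(es)}\le\sqrt{2A_T}\,\ell_t\le2A_T\log(et).$$
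Summing the recursion therefore yields
$$(t+1)E_{t+1}+\frac m2S_t\le\Big(C+\frac m4A_T\Big)\log(et)\quad\text{for all }t\le T,$$
with $C$ independent of $T$. Thus $A_T\le4C/m$. It follows that $E_t=O(t^{-1}\log t)$ and $\ell_t=O(\log t)$.

**Step 2: Removing the logarithm.** Since $\ell_t=O(\log t)$, the last term of (13) is $O(\delta_t)$. Assume now (12). By (4) we have $|\nabla h(\xi_t)|=O(t)$, so
$$D(0,\xi_t)\le C_1(\delta_t+t\delta_t^2).$$
Add $\varepsilon=\min\{1,m/(8C_1)\}$ times this inequality to (13). Using (2), Young's inequality and then (1), we get for large $t$
$$(1+\varepsilon)E_{t+1}\le\gamma t\,\pi(\xi_t)+mt\delta_t^2+\frac Ct\le t\,d_t+\frac Ct.$$
Equivalently, $(t+1+\varepsilon)E_{t+1}\le tE_t+C/t$. If $tE_t\le A$ with $A\ge2C/\varepsilon$, this gives $(t+1)E_{t+1}\le A$. By induction, $E_t=O(1/t)$.

In both cases, the bound on $\operatorname{Err}(x_t)$ follows as in Step 3 of the proof of Theorem 1. ∎

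*Proof of Corollary 2.* The regularizer is tame, so it suffices to check (Rad) and (12). Both are invariant under scaling, so let $h(X)=\operatorname{tr}X\log X$. Let $X\succ0$ be near $X^*$, at Frobenius distance $r$.

Let $(p_i,e_i)$ and $(\lambda_j,e_j')$ be orthonormal eigensystems of $X^*$ and $X$. The weights $m_{ij}=|\langle e_i,e_j'\rangle|^2$ are doubly stochastic. As in the usual proof of Klein's inequality,
$$D(X^*,X)=\sum_{i,j}m_{ij}\Big[p_i\log\frac{p_i}{\lambda_j}-p_i+\lambda_j\Big],\qquad r^2=\sum_{i,j}m_{ij}(p_i-\lambda_j)^2.$$
We distinguish three kinds of terms.

- If $p_i=0$, the bracket equals $|p_i-\lambda_j|$. These terms sum to $O(r)$ by Cauchy–Schwarz.
- If $\lambda_j\ge p_i/2>0$, the bracket is at most $2(p_i-\lambda_j)^2/p_i$.
- If $\lambda_j<p_i/2$, the bracket is at most $p_i\log(p_i/\lambda_j)$, while $(p_i-\lambda_j)^2\ge p_i^2/4$.

Altogether,
$$D(X^*,X)\le C\big(r+\|\log X\|_{\mathrm{op}}\,r^2\big).\tag{14}$$
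Fix $\bar X\succ0$ in $\mathcal X$. On the segment $X=X^*+s(\bar X-X^*)$ we have $X\succeq s\bar X$. Hence $\|\log X\|_{\mathrm{op}}=O(\log(1/s))$, and (14) gives (Rad) with $\beta=1/2$.

Finally, the eigenvalues of $X$ are bounded above near $X^*$, so
$$\langle\nabla h(X),X-\bar X\rangle=-\operatorname{tr}(\bar X\log X)+O(1)\ge\lambda_{\min}(\bar X)\,\|\log X\|_{\mathrm{op}}-C.$$
Thus $\|\log X\|_{\mathrm{op}}\le C(1+|\nabla h(X)|)$, and (14) implies (12). ∎

## 6. Concluding remarks

For steep, tame regularizers, every divergence rate polynomially slower than $1/t$ is determined by $h$ and $g(x^*)$. The rest of the field and the choice of method affect only the constants.

Two limitations remain in comparison with [2, Theorem 1]. Our constants come from o-minimality and are not explicit. Also, that theorem applies to non-steep and non-tame regularizers whenever (Leg) holds. Proposition 3 rules out simply dropping tameness from our results. We leave open the case of regularizers that are steep on only part of the boundary.

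## Appendix A. Auxiliary results

We use the normalization of Section 4.3.

**Lemma A.1.** *Suppose that $D(0,s\bar x)=O(s^\alpha)$ for some $\bar x\in\operatorname{int}\mathcal X$ and $\alpha>0$. Then $h(x)\ge-C\varpi(|x|)$ near $0$, where $\varpi(r)$ equals $r^\alpha$, $r\log(1/r)$ or $r$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. In the last case, $\partial h(0)\ne\varnothing$.*

*Proof.* We have $\frac d{ds}[h(s\bar x)/s]=D(0,s\bar x)/s^2$. Integrating from $s$ to $1$ gives $h(s\bar x)\ge-C\varpi(s)$ for small $s$.

Choose a closed ball of radius $\varrho$ around $\bar x$ inside $\operatorname{int}\mathcal X$, and let $H$ be an upper bound for $h$ on it. For small $x\in\mathcal X\setminus\{0\}$, put $s=|x|/\varrho$. Convexity gives
$$(1+s)\,h\Big(\frac{s\bar x}{1+s}\Big)\le h(x)+s\,h(\bar x-x/s)\le h(x)+sH,$$
which proves the bound. If $\alpha>1$, no directional derivative of $h$ at $0$ equals $-\infty$, so a subgradient exists [15, Theorem 23.3]. ∎

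**Lemma A.2** (Hardy's inequality). *For $0<\theta<1$, there is $C_\theta$ such that, for all $T$,*
$$\sum_{t\le T}t^{\theta-2}\ell_t^2\le C_\theta\Big(1+\sum_{t\le T}t^\theta\delta_t^2\Big).$$

*Proof.* Fix $\sigma\in(\theta,1)$. By Cauchy–Schwarz, $\ell_t^2\le2+Ct^{1-\sigma}\sum_{s\le t}s^\sigma\delta_s^2$. Multiply by $t^{\theta-2}$, sum over $t$, and use $\sum_{t\ge s}t^{\theta-1-\sigma}\le Cs^{\theta-\sigma}$. ∎

## Appendix B. Omitted calculations

### B.1. The profile of the Tsallis entropy

Let $X^*$ be a singular solution on the spectraplex, and put $S=g(X^*)-\lambda_{\min}(g(X^*))I\succeq0$. Then $SX^*=0$ and $\langle g(X^*),X-X^*\rangle=\operatorname{tr}SX$. Strict complementarity means that $\ker S\cap\ker X^*=\{0\}$.

For a unit vector $e\in\ker X^*$, the matrix $X=(1-s)X^*+s\,ee^\dagger$ satisfies
$$h(X^*)-h(X)=\Theta(s^q),\qquad\operatorname{Err}(X)=s\langle e,Se\rangle+O(s^2).$$
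If strict complementarity fails, choose $e\in\ker S$. This gives $\Lambda(t)=\Omega(t^{-q/(2-q)})$, which matches the upper bound in the proof of Corollary 1.

If it holds, the same test matrices give $\Lambda(t)=\Omega(t^{-q/(1-q)})$. For the upper bound, write $X$ in blocks along the range and kernel of $X^*$. Its block-diagonal part is the average of $X$ and a unitary conjugate of $X$. Concavity of $\operatorname{tr}X^q$, and positivity of $S$ on $\ker X^*$, then give
$$\operatorname{tr}X^q\le\operatorname{tr}X_{11}^q+\operatorname{tr}X_{22}^q\le\operatorname{tr}(X^*)^q+C|X-X^*|+C(\operatorname{tr}SX)^q.$$
Hence $\Lambda(t)=O(t^{-1}+t^{-q/(1-q)})$.

### B.2. Proof of Proposition 3

The first example uses a convex function whose level sets rotate as they shrink, a familiar source of counterexamples; see, e.g., [3]. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, with the Euclidean norm, and write $x=(z,v)$.

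**The regularizer.** Let $\vartheta(s)=s\log s-(1+s)\log(1+s)$ for $s\ge0$. This function is convex and decreasing, and $s\vartheta'(s)-\vartheta(s)=\log(1+s)$. With $s_\tau=1/(e^\tau-1)$, we have $\vartheta'(s_\tau)=-\tau$.

Given a convex $C^1$ function $Q\ge0$ on $\mathbb C$ with $Q(0)=0$, set
$$\mathcal X=\{(z,v):v\ge Q(z)\},\qquad h(x)=\tfrac12|x|^2+\vartheta(v-Q(z)).$$
Then $h$ is steep and $1$-strongly convex. It satisfies (Rad) at $0$ with $\beta=1/2$ along the ray through $(0,1)$.

For a curve of the form $x(\tau)=(z(\tau),Q(z(\tau))+s_\tau)$, direct calculation gives
$$y(\tau):=\nabla h(x(\tau))=x(\tau)+(\tau\nabla Q(z),-\tau),\tag{15}$$
$$D(0,x(\tau))=\tau\big[\langle\nabla Q(z),z\rangle-Q(z)\big]+\tfrac12|x(\tau)|^2+\log(1+s_\tau).\tag{16}$$

**Realizing a curve as an orbit.** Suppose that $|z(\tau)|$ is a positive multiple of $\tau^{-k}$, with $k>0$. Let $g_0(z,v)=(Mz,1+v)$, where $M\in\mathbb C$ and $\operatorname{Re}M>0$. Put
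$$\mu=\tfrac12\min\{\operatorname{Re}M,1\},\qquad L=\max\{|M|,1\}+\mu,$$
and fix an admissible step-size $\gamma$. Suppose that the residual
$$\mathcal R(\tau)=\frac{y(\tau)-y(\tau+\gamma)}\gamma-g_0(x(\tau))$$
satisfies
$$\mathcal R(\tau)\to0,\qquad\mathcal R'(\tau)=o(\tau^{-k-1}).\tag{17}$$
Define $\tilde{\mathcal R}$ by $\tilde{\mathcal R}(|z(\tau)|)=\mathcal R(\tau)$ and $\tilde{\mathcal R}(0)=0$. By (17), it is $\mu$-Lipschitz on some interval $[0,r_1]$. The field
$$g(z,v)=g_0(z,v)+\tilde{\mathcal R}(\min\{|z|,r_1\})$$
is then $L$-Lipschitz and $\mu$-strongly monotone. Since $g(0)=(0,1)$, the origin solves (VI). For large $\tau$ we have $y(\tau+\gamma)=y(\tau)-\gamma g(x(\tau))$. Hence $x_t=x(\tau_1+\gamma(t-1))$ is a mirror descent orbit for every large $\tau_1$.

Finally, since $v\ge v-Q(z)$, the profile satisfies
$$\Lambda(t)\le\sup_{s\ge0}\{-\vartheta(s)-ts\}=\log(1+s_t)=O(e^{-t}).$$

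**Items 1 and 2.** We look for $Q$, $\omega\ge0$ and $z_0\ne0$ such that
$$Q(s^{1+i\omega}z)=s^2Q(z)\ \text{ for all }s>0,\ z\in\mathbb C,\qquad\langle\nabla Q(z_0),z_0\rangle>\frac{1+p}p\,Q(z_0).\tag{18}$$
For $p>1$, take $Q(z)=|z|^2$, $\omega=0$ and $z_0=1$. Then $h$ is tame. For $p\le1$, take $0<\omega\le1$ and
$$Q(z)=\int_0^\infty\big[\langle z,\lambda^{i\omega}\rangle-\lambda\big]_+^{3/2}\,\lambda^{-1/2}\,d\lambda.$$
This function is convex and $C^1$, and the substitution $\lambda\mapsto s\lambda$ gives the scaling identity in (18).

We have $\langle i,\lambda^{i\omega}\rangle=\sin(\omega\log\lambda)$. At $z=i$, the integrand vanishes for $\lambda\ge e^{-\pi/\omega}$, so $0<Q(i)\le2e^{-\pi/(2\omega)}$. At $z=10i/\omega$, the integrand is at least $1/2$ on $[3,4]$, so $Q(10i/\omega)\ge1/2$. The mean value theorem, applied to $\sigma\mapsto\log Q(ie^\sigma)$, gives a point $z_0$ with
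$$\frac{\langle\nabla Q(z_0),z_0\rangle}{Q(z_0)}\ge\frac{\pi/(2\omega)-\log4}{\log(10/\omega)}.$$
This exceeds $(1+p)/p$ for small $\omega$, so (18) holds.

In both cases, let $k=(1+p)/2$ and $z(\tau)=\tau^{-k(1+i\omega)}z_0$. Differentiating the scaling identity in $z$ and in $s$ gives
$$\nabla Q(z(\tau))=\zeta z(\tau),\qquad\langle\nabla Q(z_0),(1+i\omega)z_0\rangle=2Q(z_0),$$
where $\zeta=\nabla Q(z_0)/z_0$. Put $M=(k(1+i\omega)-1)\zeta$. Then $-\frac d{d\tau}[\tau\nabla Q(z(\tau))]=Mz(\tau)$, and
$$|z_0|^2\operatorname{Re}M=p\,\langle\nabla Q(z_0),z_0\rangle-(1+p)\,Q(z_0)>0.$$
By (15), $\mathcal R=O(\tau^{-k-1}+\tau^{-2k})$ and $\mathcal R'=O(\tau^{-k-2}+\tau^{-2k-1})$. Hence (17) holds. By (16), $D(0,x(\tau))=\Theta(\tau^{1-2k})=\Theta(\tau^{-p})$.

**Item 3.** Write $z=z_1+iz_2$. Let $Q(z)=z_1^2\log(1/|z_1|)$ for $|z_1|\le e^{-2}$, extended by its tangent lines beyond that range. Add the constraint $z_2\ge0$ to $\mathcal X$ and the term $\vartheta(z_2)$ to $h$. The resulting regularizer is tame, steep and $1$-strongly convex. It satisfies (Rad) with $\beta=1/2$ along the ray through $(i,1)$.

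For $z(\tau)=(1+3i)/\tau$ and large $\tau$, formula (15) becomes
$$y(\tau)=x(\tau)+\big(2\log\tau-1-i\log(1+\tau/3),\,-\tau\big).$$
Take $M=(1+7i)/10$, so that $Mz(\tau)=(-2+i)/\tau$. Then $\mathcal R=O(\tau^{-2}\log\tau)$ and $\mathcal R'=O(\tau^{-3}\log\tau)$, so (17) holds with $k=1$. Formula (16) gains the term $\log(1+3/\tau)$ and gives $D(0,x(\tau))\sim\tau^{-1}\log\tau$. ∎
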